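\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\elllog}{\ell_{\log}}
\newcommand{\Subopt}{\mathrm{Subopt}}
\newcommand{\MAE}{\mathrm{MAE}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Simplifying Log-Loss Bounds with Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of the log-loss guarantee of \citet[Lemma~1]{rect}. It covers both the suboptimality gap and the mean absolute error, and it lowers the constants $16$ and $136$ to $4$ and $8$.

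\textbf{Context:} The guarantee originates with \citet{fk}, and the shortest earlier proof we know is that of \citet{wks}. Both pass through the triangular discrimination and must then remove the learned policy's cost from the bound. We need neither step. The rate is not new.

\item We recover the two accompanying negative results from one short calculation.

\textbf{Context:} The example is that of \citet{rect}, with one label changed.
\end{enumerate}

\begin{abstract}
A policy that acts greedily on rewards fitted with the log-loss learns quickly when the optimal value is close to one. We give an elementary proof of this fact. The idea is to compare actions by the square roots of their costs. This leaves the greedy action unchanged, so two triangle inequalities bound its error directly in terms of the optimal cost. One application of the arithmetic--geometric mean inequality then shows that the log-loss controls the error on the same scale, for all actions at once. The proof uses no earlier result from learning theory and improves the constants.
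\end{abstract}

\section{Introduction}

Value-based methods fit a model of the rewards and then act greedily on it. \citet{rect} argue that such a model should be judged by its mean absolute error (MAE), and that the log-loss is well suited to this objective. Their main guarantee concerns reward-sensitive classification with $A$ actions, $n$ samples and a realizable class $\mcF$. With probability $1-\delta$, both the MAE of the log-loss minimizer and the suboptimality gap of its greedy policy are at most
\begin{equation}\label{eq:old}
16\sqrt{2(1-v^\star)\,\varepsilon}+136\,\varepsilon,
\qquad\text{where}\quad
\varepsilon=\frac{A\log(|\mcF|/\delta)}{n}
\end{equation}
and $v^\star$ is the optimal value. The rate thus improves from $1/\sqrt n$ to $1/n$ as the optimal cost $1-v^\star$ approaches zero.

Their proof quotes three results: a regret decomposition in terms of the triangular discrimination $(p-q)^2/(p+q)$ \citep{fk}, a comparison of this quantity with the Hellinger distance \citep{switch}, and a Hellinger concentration bound \citep{fk}. The survey of \citet{wks} streamlines the argument for the suboptimality gap, with $\log(A|\mcF|/\delta)$ in place of $\log(|\mcF|/\delta)$. It still relies on a lemma proved with the triangular discrimination, and it reaches the optimal cost by solving an implicit inequality. For regression with a single label, where no action is chosen, \citet{betting} prove an MAE bound that adapts to both ends of $[0,1]$.

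We take square roots of the costs \emph{before} using that the policy is greedy. The textbook fact that a greedy choice loses at most twice the prediction error \citep[cf.][Chapter~2]{dgl} then gives a bound in terms of the optimal cost, separately at every context. Square roots of costs have been used before. \citet{switch} show that the Bellman optimality operator contracts in the Hellinger distance, although they bound suboptimality through the triangular discrimination. \citet{yin} measure estimation error on this scale in online contextual bandits, and obtain per-round bounds in terms of the learner's own cost.

The probabilistic half of our proof is the classical square-root likelihood ratio argument \citep[see][]{zhang}, which \citet{fk} and \citet{wks} apply to labels in $[0,1]$. We let its convexity step average over the actions as well, so that no union bound over actions is needed.

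\section{Definitions}

We first describe the problem and then the method that solves it. The setting is that of \citet{rect}. All functions and tie-breaking rules are measurable.

\subsection{Problem: Reward-Sensitive Classification}

Let $\mcS$ be a set of contexts and $\mcA$ a set of $A<\infty$ actions. The data are $n$ independent copies $(S_1,R_1),\dots,(S_n,R_n)$ of a random pair $(S,R)\in\mcS\times[0,1]^{\mcA}$. The coordinates of $R$ may depend on each other arbitrarily. Write $P_S$ for the law of $S$ and
\[
r(s,a)=\E[R(a)\mid S=s]
\]
for the mean reward. For a policy $\pi:\mcS\to\mcA$ and a function $f:\mcS\times\mcA\to[0,1]$, abbreviate $f(s,\pi(s))$ to $f(s,\pi)$. A policy $\pi_f$ is \emph{greedy} for $f$ if $\pi_f(s)$ maximizes $f(s,\cdot)$ for every $s$, with ties broken in any way. The optimal policy $\pi^\star$ is greedy for $r$. Values and suboptimality gaps are given by
\[
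v^\pi=\int r(s,\pi)\,P_S(ds),\qquad v^\star=v^{\pi^\star},\qquad \Subopt(\pi)=v^\star-v^\pi .
\]
The mean absolute error of $f$ is measured along the optimal and the greedy policy:
\[
\MAE(f)=\int\bigl|r(s,\pi^\star)-f(s,\pi^\star)\bigr|\,P_S(ds)
+\int\bigl|f(s,\pi_f)-r(s,\pi_f)\bigr|\,P_S(ds).
\]

\subsection{Solution: Acting Greedily on a Log-Loss Fit}

The learner has a finite class $\mcF\subseteq[0,1]^{\mcS\times\mcA}$. (For an infinite class, \eqref{eq:old} is vacuous.)

\begin{assumption}[Realizability]\label{ass:real}
The class $\mcF$ contains $r$.
\end{assumption}

For $x,y\in[0,1]$, let $\elllog(x,y)=y\log\frac1x+(1-y)\log\frac1{1-x}\in[0,\infty]$, where $0\log\infty=0$. The learner picks any
\[
\hat f\in\argmin_{f\in\mcF}\ \sum_{i=1}^n\sum_{a\in\mcA}\elllog\bigl(f(S_i,a),R_i(a)\bigr)
\]
and returns $\hat\pi=\pi_{\hat f}$.

\section{Square Roots of Costs as a Scale for Decision Making}

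We begin with the deterministic half of the proof. For any $f:\mcS\times\mcA\to[0,1]$, put
\[
u=\sqrt{1-r},\qquad w=\sqrt{1-f},\qquad
d_f(s)=\Bigl(\sum_{a\in\mcA}\bigl(u(s,a)-w(s,a)\bigr)^2\Bigr)^{1/2}.
\]
Fix a context and drop it from the notation. Write $d=d_f$ and $m=u(\pi^\star)$. Every action satisfies $|u-w|\le d$, and the greedy action minimizes $w$. Hence
\begin{equation}\label{eq:order}
w(\pi_f)\le w(\pi^\star)\le m+d,
\qquad
u(\pi_f)\le w(\pi_f)+d\le m+2d .
\end{equation}
It follows that
\begin{align*}
r(\pi^\star)-r(\pi_f)
&\le |r(\pi^\star)-f(\pi^\star)|+|f(\pi_f)-r(\pi_f)|\\
&\le d\,\bigl(u(\pi^\star)+w(\pi^\star)+w(\pi_f)+u(\pi_f)\bigr)\\
&\le 4md+4d^2 .
\end{align*}
The first line holds because $f(\pi^\star)\le f(\pi_f)$, the second because $|r-f|=|u-w|\,(u+w)$, and the third by \eqref{eq:order}.

Now integrate over contexts, and write $\|d_f\|^2=\int d_f^2\,dP_S$. Since $\int m^2\,dP_S=1-v^\star$, the Cauchy--Schwarz inequality gives
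\begin{equation}\label{eq:det}
\Subopt(\pi_f)\le\MAE(f)\le 4\sqrt{1-v^\star}\,\|d_f\|+4\|d_f\|^2 .
\end{equation}

\subsection{Positive Results}

The log-loss minimizer satisfies $\|d_{\hat f}\|^2\le2\varepsilon$ with high probability. Together with \eqref{eq:det}, this gives both assertions of \citet[Lemma~1]{rect}, under the same hypotheses and with smaller constants.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:real} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\Subopt(\hat\pi)\le\MAE(\hat f)\le
4\sqrt{\frac{2(1-v^\star)A\log(|\mcF|/\delta)}{n}}+\frac{8A\log(|\mcF|/\delta)}{n}.
\]
\end{theorem}

Appendix~\ref{app:main} proves the bound on $\|d_{\hat f}\|$ and so completes the proof.

For comparison, the deterministic half of the argument of \citet[Sections~2.2, 2.3 and~2.6]{wks} has four stages. It compares means using the triangular discrimination, converts to the Hellinger distance, applies Cauchy--Schwarz, and solves the resulting inequality for the cost of the learned policy. Only Cauchy--Schwarz remains here. Factoring a difference of squares replaces the first two stages, and \eqref{eq:order} keeps the learned policy's cost off the right-hand side.

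The probabilistic half also needs one step fewer. The concentration bound quoted by \citet{rect} is stated for a single label, whereas $\hat f$ minimizes a sum over $A$ dependent rewards. \citet{wks} handle this sum by a union bound over actions, which causes their extra $\log A$. We treat the whole reward vector in one inequality.

\subsection{Negative Results}

\citet{rect} complement their guarantee with two lower bounds. The log-loss need not give a fast rate in root mean squared error, and the squared loss need not give a fast rate in MAE. Theorem~\ref{thm:main} does not depend on these, but we include them so that the whole separation is proved here.

Both concern regression from $n$ independent copies of a pair $(X,Y)$ with $Y\in[0,1]$, which is the case $A=1$. Write $f^\star(x)=\E[Y\mid X=x]$, $v^\star=\E Y$ and $\mathsf{VE}_p(f)=\int|f-f^\star|^p\,dP_X$, where $P_X$ is the law of $X$.

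\begin{proposition}\label{prop:neg}
For each $n\ge1$ there is a distribution with two contexts and $1-v^\star=1/(2n)$, together with two-element classes $\mcF_1$ and $\mcF_2$ containing $f^\star$, such that with probability at least $1/(2e)$:
\begin{enumerate}
\item the empirical log-loss minimizer over $\mcF_1$ has $\sqrt{\mathsf{VE}_2}=1/(2\sqrt n)$;
\item the empirical squared-loss minimizer over $\mcF_2$ has $\mathsf{VE}_1\ge1/(2\sqrt n)$.
\end{enumerate}
\end{proposition}

The calculation is in Appendix~\ref{app:neg}. For either class, Theorem~\ref{thm:main} shows that the log-loss minimizer has $\mathsf{VE}_1=O(\log(2/\delta)/n)$ with probability at least $1-\delta$.

\section{Conclusion}

The log-loss guarantee follows from two facts. Minimizing the log-loss estimates the square roots of the costs in mean square, and greedy selection is stable on that same scale. Squaring back produces the factor $\sqrt{1-v^\star}$. Using the facts in this order bounds the suboptimality gap and the mean absolute error together, with no comparison between divergences and no implicit inequality.

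\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We show that a function $f$ with large $\|d_f\|$ is unlikely to fit the data as well as $r$ does.

\begin{proof}
Fix $f\in\mcF$ and write $f_a=f(S,a)$, $r_a=r(S,a)$ and $R_a=R(a)$. Define
\[
Z=\exp\Bigl(\frac1{2A}\sum_{a\in\mcA}\bigl(\elllog(r_a,R_a)-\elllog(f_a,R_a)\bigr)\Bigr).
\]
The $2A$ weights $R_a/A$ and $(1-R_a)/A$ are nonnegative and sum to one. By the weighted arithmetic--geometric mean inequality,
\[
Z=\prod_{a\in\mcA}\Biggl(\sqrt{\frac{f_a}{r_a}}\Biggr)^{R_a/A}\Biggl(\sqrt{\frac{1-f_a}{1-r_a}}\Biggr)^{(1-R_a)/A}
\le\frac1A\sum_{a\in\mcA}\Biggl(R_a\sqrt{\frac{f_a}{r_a}}+(1-R_a)\sqrt{\frac{1-f_a}{1-r_a}}\Biggr).
\]
Factors and terms of weight zero are omitted. Almost surely, $R_a=r_a$ whenever $r_a\in\{0,1\}$, so the loss of $r$ is finite and no remaining denominator vanishes.

Since $\E[R_a\mid S]=r_a$, we get
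\begin{equation}\label{eq:moment}
\begin{aligned}
\E[Z\mid S]&\le\frac1A\sum_{a\in\mcA}\Bigl(\sqrt{f_ar_a}+\sqrt{(1-f_a)(1-r_a)}\Bigr)\\
&=1-\frac1{2A}\sum_{a\in\mcA}\Bigl(\bigl(\sqrt{f_a}-\sqrt{r_a}\bigr)^2+\bigl(\sqrt{1-f_a}-\sqrt{1-r_a}\bigr)^2\Bigr)
\le1-\frac{d_f(S)^2}{2A}.
\end{aligned}
\end{equation}

Let $Z_i$ be the value of $Z$ on the $i$th sample. If $\hat f=f$, then the empirical loss of $f$ is at most that of $r\in\mcF$, which means $Z_1\cdots Z_n\ge1$. Markov's inequality and independence give
\[
\mathbb P(\hat f=f)\le(\E Z)^n\le\exp\Bigl(-\frac{n\|d_f\|^2}{2A}\Bigr).
\]
With $\varepsilon=A\log(|\mcF|/\delta)/n$, the right-hand side is below $\delta/|\mcF|$ whenever $\|d_f\|^2>2\varepsilon$. Summing over these $f$ shows that $\|d_{\hat f}\|^2\le2\varepsilon$ with probability at least $1-\delta$. On this event, \eqref{eq:det} yields
\[
\Subopt(\hat\pi)\le\MAE(\hat f)\le4\sqrt{2(1-v^\star)\,\varepsilon}+8\varepsilon. \qedhere
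\]
\end{proof}

\begin{remark}
Let $h^2(p,q)=\frac12(\sqrt p-\sqrt q)^2+\frac12(\sqrt{1-p}-\sqrt{1-q})^2$. If both squares in \eqref{eq:moment} are kept, the same argument gives $\int\sum_a h^2(\hat f(s,a),r(s,a))\,P_S(ds)\le\varepsilon$ with probability at least $1-\delta$. For $A=1$ this is the concentration theorem that \citet{rect} quote from \citet{fk}, with constant $1$ in place of $2$.
\end{remark}

\section{Proof of the Negative Results}\label{app:neg}

\paragraph{Construction.}
We use the two-context example of \citet{rect}, with the label at the common context changed to $1$. Let $P_X(x')=1/n$ and $P_X(x)=1-1/n$. The label is $1$ at $x$ and uniform on $\{0,1\}$ at $x'$. Thus $f^\star(x)=1$, $f^\star(x')=1/2$ and $1-v^\star=1/(2n)$. For $t\in[0,1]$, let $g_t(x)=1-t$ and $g_t(x')=0$. Take
\[
\mcF_1=\{f^\star,g_0\},\qquad \mcF_2=\{f^\star,g_\tau\},\qquad \tau=\frac1{2\sqrt n}.
\]

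\begin{proof}[Proof of Proposition~\ref{prop:neg}]
With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, where $0^0=1$, the context $x'$ occurs exactly once and has label $0$. Suppose this happens.

The total log-loss is $0$ for $g_0$ and $\log2$ for $f^\star$. So $g_0$ is the minimizer over $\mcF_1$, and $\mathsf{VE}_2(g_0)=1/(4n)$.

The total squared loss is $(n-1)\tau^2<1/4$ for $g_\tau$ and $1/4$ for $f^\star$. So $g_\tau$ is the minimizer over $\mcF_2$. Its error is $\tau$ at $x$ and $1/2\ge\tau$ at $x'$, which gives $\mathsf{VE}_1(g_\tau)\ge\tau$.
\end{proof}

\end{document}
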